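\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Gs}{\Gamma^{(2)}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\let\epsilon=\varepsilon

\begin{document}
\title{A Square-Sum Small-Gain Theorem for Randomly Wired Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider large networks of bounded degree, obtained from a fixed base
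network by taking $N$ copies of each subsystem and wiring the copies by
independent uniform random permutations. The subsystems are nonlinear, have
bounded first and second derivatives, are incrementally exponentially stable,
and have linear incremental $L^2$ gains. We show that for almost all wirings
the gains add in squares. If the matrix of \emph{squared} gains has spectral
radius less than one, then for each fixed bound on the states, with probability
tending to one, all solutions obeying that bound synchronize exponentially. The
initial state may depend on the wiring in any way. If the coupling terms are
bounded, the large network is input-to-state stable (ISS) exactly when the base
network is, with estimates independent of $N$ in the root-mean-square norm. On
every base graph, the threshold one is sharp for exponential synchronization
with constants independent of $N$.
\end{abstract}

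\paragraph{Keywords} Interconnected systems -- input-to-state stability --
small-gain theorem -- random lifts -- synchronization -- entropy inequalities

\paragraph{MSC-classification:} 93D25 (Primary) 93A15, 34D06, 05C80, 94A17
(Secondary)

\section{Introduction}

A small-gain theorem deduces the stability of a network from bounds on how
strongly each subsystem responds to its neighbors. For two input-to-state
stable (ISS) systems such a theorem was proved in \cite{JTP94}. Dashkovskiy,
R\"uffer and Wirth \cite{DRW05} treated any finite number of subsystems. They
collect the gains in a matrix $\Gamma$ and require a robust form of
$\Gamma(s)\not\geq s$, which for linear gains means $\rho(\Gamma)<1$. Lyapunov
functions were constructed in \cite{DRW10}, and infinite networks were studied
in \cite{MKG21,Kaw25}, among others. See \cite{Survey} for a recent overview.

The condition $\rho(\Gamma)<1$ guards against the case in which the signals
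entering a subsystem all reinforce each other. With $d$ neighbors of equal
influence it admits gains below $1/d$, and some wirings do become unstable
beyond this value. It is natural to ask how much of this restriction is needed
for a \emph{typical} large network.

For linear systems the answer comes from random matrix theory, and squares of
the gains appear. For dense random couplings this goes back to May
\cite{May72}; see \cite{AEK19} for general variance profiles. For bounded
degree it follows from the extensions of Friedman's theorem \cite{Fri08} in
\cite{BC19,Cos21}; see also \cite{NM20}. These results concern the
linearization of a nonlinear network. Squared gains also occur in mean-square
small-gain theorems \cite{LS02}, where the couplings are redrawn at each time
step. Here they are fixed.

For dense nonlinear neural networks the corresponding transition was studied by
mean-field theory and by counting equilibria \cite{SCS88,WT13}. On sparse
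directed graphs, the signals entering a node are asymptotically independent
over bounded time intervals if the initial states are drawn independently
\cite{DGZ87}; see \cite{LRW23} for general limit theorems. This does not
suffice for global stability, which concerns all times and all initial states,
including those fitted to the wiring. Global synchronization on sparse
expanders is known for the homogeneous Kuramoto model \cite{ABKSST}, by an
argument that uses its gradient structure.

In this paper we prove a global result for general nonlinear subsystems and
every degree. The large network is a random lift of a fixed base network, and
the condition is
\begin{equation}\label{eq:sg}
  \rho(\Gs)<1,
\end{equation}
where $\Gs$ is the matrix of squared incremental gains. With $d$ neighbors of
equal influence it admits gains below $1/\sqrt d$. Under \eqref{eq:sg}, almost
all large lifts synchronize every solution that stays in a prescribed box,
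whether the base network is stable, multistable or chaotic. If the couplings
are bounded, or if the condition of \cite{DRW05} holds for large signals, then
ISS passes from the base network to almost all large lifts. We are not aware of
an earlier global result at this threshold for general nonlinear networks of
bounded degree. The price is that we use incremental $L^2$ gains and require
bounds on two derivatives of the vector fields.

The main step is to show that in the long run the signals entering a typical
node are independent, whatever the initial state. A counting argument bounds
their dependence by the information needed to specify the initial state. This
bound is finite, which we use to show that the initial state can be
reconstructed from later signals. Counting again, we find that the dependence
is zero. Entropy inequalities obtained by counting random permutations or
regular graphs appear in the work of Bowen \cite{Bow10} and of Backhausz and
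Szegedy \cite{BS19}, who also smooth by Gaussian noise. Variance contraction
for independent inputs is familiar from recursive distributional equations
\cite{AB05}. The new steps are the bound that is uniform in time and its
improvement by reconstruction.

Section~\ref{sec:problem} describes the setting and collects the tools. The
main results are proved in Section~\ref{sec:main}. In Section~\ref{sec:interp}
we relate \eqref{eq:sg} to the condition of \cite{DRW05} and discuss its
sharpness. Section~\ref{sec:appl} treats balanced networks, and
Section~\ref{sec:concl} lists open questions.

\section{Problem description}\label{sec:problem}

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\op$ for the operator
norm on a Hilbert space and $\rho$ for the spectral radius. A system is ISS if
its solutions satisfy
$|x(t)|\leq\beta(|x(0)|,t)+\gamma(\operatorname{ess\,sup}|u|)$ with
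$\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$. It is \emph{exponentially
ISS} if one can take $\beta(r,t)=C\ee^{-ct}r$ and $\gamma(r)=Cr$. The letters
$C,c$ denote positive constants that may change from line to line. They may
depend on the base network, but never on the number of copies or on the wiring.

\paragraph{Problem statement}
Fix a finite directed graph with vertices $1,\dots,n$. Loops and multiple edges
are allowed. Let $E_i$ be the set of edges ending at $i$, and let $\partial e$
be the vertex at which the edge $e$ starts. Vertex $i$ carries the subsystem
\begin{equation}\label{eq:sub}
  \dot x_i=f_i\big(x_i,(w_e)_{e\in E_i}\big)+u_i,\qquad y_i=H_ix_i,
  \qquad x_i\in\R^{n_i},
\end{equation}
where $H_i$ is a matrix and the inputs are measurable and locally essentially
bounded. The \emph{base network} is obtained by setting $w_e=y_{\partial e}$.
Throughout we assume the following, with constants $L\geq1$ and
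$\gamma_e\geq0$. The symbol $\Delta$ denotes differences between two
trajectories of \eqref{eq:sub} with $u_i=0$.
\begin{itemize}
\item[(A1)] $f_i$ is $C^2$ with bounded first and second derivatives, and
  $f_i(0,0)=0$.
\item[(A2)] If $\Delta w=0$, then
  $|\Delta x_i(t)|\leq L\ee^{-t/L}|\Delta x_i(0)|$ for all $t\geq0$.
  If $\Delta x_i(0)=0$, then for all $t\geq0$
  \[
    \|\Delta y_i\|_{L^2[0,t]}\leq\sum_{e\in E_i}\gamma_e\|\Delta w_e\|_{L^2[0,t]}.
  \]
\end{itemize}
Some statements also require \emph{bounded couplings}:
\begin{itemize}
\item[(A3)] $|f_i(x_i,w)-f_i(x_i,0)|\leq L$ for all $x_i$ and $w$.
\end{itemize}
The gain matrix and the matrix of squared gains are
\[
  \Gamma_{ij}:=\sum_{e\in E_i,\ \partial e=j}\gamma_e,\qquad
  \Gs_{ij}:=\sum_{e\in E_i,\ \partial e=j}\gamma_e^2 .
\]

A \emph{wiring} is a family $\pi=(\pi_e)$ of permutations of $\{1,\dots,N\}$,
one for each edge. It defines the \emph{lift}, a network with nodes $(i,a)$ and
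equations
\begin{equation}\label{eq:lift}
  \dot x_{i,a}=f_i\big(x_{i,a},(y_{\partial e,\pi_e(a)})_{e\in E_i}\big)+u_{i,a},
  \qquad y_{i,a}=H_ix_{i,a},\qquad a=1,\dots,N.
\end{equation}
In a \emph{random lift} the $\pi_e$ are independent and uniformly distributed.
For arrays indexed by the nodes we put
\[
  \|x\|_p:=\Big(\frac1N\sum_{i,a}|x_{i,a}|^p\Big)^{1/p},\qquad
  \|x\|:=\|x\|_2,\qquad |x|_{\max}:=\max_{i,a}|x_{i,a}|,
\]
and $\|u\|_{L^\infty}:=\operatorname{ess\,sup}_t\|u(t)\|$. Let $P$ be the
orthogonal projection that averages over $a$. States with $x=Px$ are called
\emph{synchronous}. For $u=0$ they form an invariant subspace, on which
\eqref{eq:lift} is the base network. The distance to this subspace is
\[
  \dev(x):=\|x-Px\|.
\]
We look for a condition on the gains under which, for most wirings,
$\dev(x(t))$ decays along all solutions.

\paragraph{Additional preliminaries}
Let $\Phi^t$ be the flow of \eqref{eq:lift} with $u=0$. By (A1) and the bound
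on the degrees, the vector field has a Lipschitz constant $\Lambda\geq1$ for
the norms $\|\cdot\|_p$, $p=1,2,4$, that is independent of $N$ and $\pi$. Its
first-order Taylor remainder at an increment $v$ has norm at most
$C\|v\|_4^2$. Gronwall's inequality therefore gives
\begin{align}
  \|\Phi^t(x+v)-\Phi^t(x)\|_p&\leq\ee^{\Lambda t}\|v\|_p,\qquad p=1,2,4,
  \label{eq:lip}\\
  \|\Phi^t(x+v)-\Phi^t(x)-D\Phi^t(x)v\|&\leq C\ee^{2\Lambda t}\|v\|_4^2 .
  \label{eq:taylor}
\end{align}
In particular $\dev(\Phi^t(x))\leq\ee^{\Lambda t}\dev(x)$.

For a signal $v$ on an interval with right endpoint $t$ let
$|v|_\kappa^2:=\int\ee^{2\kappa(r-t)}|v(r)|^2\,dr$.

\begin{lemma}\label{lem:weight}
For any $\gamma_e'>\gamma_e$ there are $\kappa\in(0,1)$ and $C$ such that any
two trajectories of \eqref{eq:sub} with $u_i=0$ on an interval $[s,t]$ satisfy
\begin{align}
  |\Delta y_i|_\kappa&\leq\sum_{e\in E_i}\gamma'_e|\Delta w_e|_\kappa
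   +C\ee^{-\kappa(t-s)}|\Delta x_i(s)|,\label{eq:wy}\\
  |\Delta x_i(t)|&\leq C\sum_{e\in E_i}|\Delta w_e|_\kappa
   +C\ee^{-\kappa(t-s)}|\Delta x_i(s)|.\label{eq:wx}
\end{align}
The same estimates hold for the linearization of \eqref{eq:sub} along any such
trajectory.
\end{lemma}

\begin{proof}
By (A2) the transition matrices along any trajectory are bounded by
$L\ee^{-(r-r')/L}$. The nonlinear variation of constants formula gives
\begin{equation}\label{eq:voc}
  |\Delta x_i(r)|\leq L\ee^{-(r-s)/L}|\Delta x_i(s)|
  +C\int_s^r\ee^{-(r-r')/L}|\Delta w(r')|\,dr'.
\end{equation}
Put $p(r):=\ee^{\kappa(r-t)}$ and
$M:=p(s)|\Delta x_i(s)|+\sum_e|\Delta w_e|_\kappa$. For $\kappa\leq1/(2L)$,
Young's inequality yields $|\Delta x_i(t)|+|\Delta x_i|_\kappa\leq CM$ with $C$
independent of $\kappa$. This proves \eqref{eq:wx}.

Given $\ell>0$, cut $[s,t]$ at those points $r_j=s+\theta+j\ell$, $j\geq0$,
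that lie in it. By averaging over $\theta\in[0,\ell)$ we can arrange that
$\sum_jp(r_j)^2|\Delta x_i(r_j)|^2\leq|\Delta x_i|_\kappa^2/\ell$. On a piece
with left endpoint $r$, the two parts of (A2) give
$\|\Delta y_i\|_{L^2}\leq\sum_e\gamma_e\|\Delta w_e\|_{L^2}+C|\Delta x_i(r)|$,
and $p$ varies by a factor of at most $\ee^{\kappa\ell}$. By Minkowski's
inequality
\[
  |\Delta y_i|_\kappa\leq\ee^{\kappa\ell}\Big(\sum_e\gamma_e|\Delta w_e|_\kappa
  +Cp(s)|\Delta x_i(s)|+CM/\sqrt\ell\Big).
\]
Choose $\ell$ large and then $\kappa$ small to obtain \eqref{eq:wy}. The last
claim follows by taking difference quotients.
\end{proof}

We use three groups of known facts.

(i) Let $\Pi_e$ be the permutation matrix $(\Pi_eb)(a)=b(\pi_e(a))$. Let $U_e$
be the operators of left translation by the generators on $\ell^2$ of the free
group generated by the edges. Bordenave and Collins \cite{BC19} proved that
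for a random wiring and every noncommutative polynomial $q$
\begin{equation}\label{eq:BC}
  \|q(\Pi)|_{\mathbf 1^\perp}\|_\op\to\|q(U)\|_\op
  \quad\text{in probability as }N\to\infty .
\end{equation}
If $q$ is homogeneous of degree $k$, then $\|q(U)\|_\op$ is at most $k+1$ times
the Euclidean norm of its coefficients. This is Haagerup's inequality
\cite{Haa79}.

(ii) The \emph{total correlation} of random elements $Z_1,\dots,Z_d$ of Polish
spaces is the relative entropy of their joint law with respect to the product
of their laws. It vanishes exactly if they are independent. It is lower
semicontinuous under weak convergence. It does not increase if the $Z_j$ are
processed separately, possibly with independent randomness. Relative entropies
on increasing $\sigma$-algebras converge to the relative entropy on the
generated $\sigma$-algebra. For these facts, the chain rule, Pinsker's
inequality and the method of types, see \cite{CT06,DE97}.

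(iii) For a random element $V$ of a Hilbert space let
$\var(V\mid\mathcal F)$ be the expected squared norm of
$V-\E[V\mid\mathcal F]$, and let $\var(V)$ be the unconditional version. If
$V_1,\dots,V_d$ are independent and a Hilbert space valued map $G$ is
$\gamma_j$-Lipschitz in its $j$th argument, then
\begin{equation}\label{eq:ES}
  \var\big(G(V_1,\dots,V_d)\big)\leq\sum_j\gamma_j^2\var(V_j).
\end{equation}
This is the Efron--Stein inequality \cite{BLM13}, summed over the coordinates
of $G$.

\section{Main results}\label{sec:main}

We first state the two theorems. Their proof consists of a global part, which
brings every bounded solution close to the synchronous subspace, and a local
part, which gives exponential decay from there.

\subsection{Statements}

\begin{theorem}[synchronization]\label{thm:sync}
Assume \textup{(A1)}, \textup{(A2)} and $\rho(\Gs)<1$. There is $c>0$, and for
every $R>0$ there is $C_R$, such that the random lift has the following
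property with probability tending to one as $N\to\infty$. Every solution with
$u=0$ and $\sup_{t\geq0}|x(t)|_{\max}\leq R$ satisfies
\[
  \dev(x(t))\leq C_R\,\ee^{-ct}\dev(x(0)),\qquad t\geq0 .
\]
\end{theorem}

\begin{theorem}[small-gain theorem for random lifts]\label{thm:iss}
Assume \textup{(A1)--(A3)} and $\rho(\Gs)<1$. There are $C,c>0$ such that the
following holds with probability tending to one as $N\to\infty$.
\begin{enumerate}
\item[(a)] For all initial states and all inputs,
  \begin{equation}\label{eq:devISS}
    \dev(x(t))\leq C\ee^{-ct}\|x(0)\|+C\|u\|_{L^\infty},\qquad t\geq0.
  \end{equation}
\item[(b)] The lift is ISS if and only if the base network is ISS. In that case
  \[
    \|x(t)\|\leq\beta(\|x(0)\|,t)+\gamma(\|u\|_{L^\infty})
  \]
  with $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ independent of $N$ and
  $\pi$. The same is true for exponential ISS.
\end{enumerate}
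\end{theorem}

\begin{remark}
The exceptional wirings are discarded before the initial state and the input
are chosen. Both may therefore depend on the wiring.
\end{remark}

For the rest of this section assume \eqref{eq:sg}. Since this condition is
open, we may enlarge the gains slightly and assume that
Lemma~\ref{lem:weight} holds with $\gamma'_e=\gamma_e$. We fix the resulting
$\kappa$, a number $\lambda<1$ such that the entries of $(\Gs)^k$ are at most
$C\lambda^{2k}$, and
\[
  A:=2\Lambda+1 .
\]

\subsection{Typical wirings}

Let $\mathcal T_i$ be the set of paths $\omega=(e_1,\dots,e_k)$, $k\geq0$, with
$e_1\in E_i$ and $e_{l+1}\in E_{\partial e_l}$. Write $|\omega|=k$. Following
$\omega$ backwards from $(i,a)$ leads to the node
$\omega\cdot a:=(\partial e_k,\pi_{e_k}\cdots\pi_{e_1}(a))$, and the empty path
leads to $(i,a)$ itself. We call $(i,a)$ \emph{$k$-regular} if the nodes
$\omega\cdot a$ with $|\omega|\leq k$ are distinct.

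Next we define a digital simulation of the lift. Its parameters are positive
integers $m,J,K$ and a number $\tau\in\{2^{-1},2^{-2},\dots\}$. Starting from
an integer time $s_0$, put
\[
  s_{j+1}:=s_j+m+j,\qquad\eta_j:=\ee^{-A(m+j)} .
\]
Let $Q$ round each node state to a nearest point of the finite grid
$(\tau\Z\cap[-1/\tau,1/\tau])^{n_i}$. The simulated state $\tilde x$ starts at
$\tilde x(s_0)=z$ and evolves by the following rules.
\begin{itemize}
\item At each time in $\tau\Z\cap[s_0,s_J)$ every node sends its rounded state
  along its outgoing edges. Until the next such time, each node follows
  \eqref{eq:sub} with $u_i=0$, where $w_e$ is $H_{\partial e}$ times the value
  received along $e$.
\item At time $s_j$, $1\leq j<J$, before the messages are sent, every
  coordinate of $\tilde x$ receives an independent centered Gaussian kick of
  variance $\eta_j^2$.
\item At the end there are $K$ further rounds. In each of them every node sends
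  the list of all messages it has received so far.
\end{itemize}
We have $|Q\tilde\zeta-\zeta|\leq2|\tilde\zeta-\zeta|+C\tau(1+|\zeta|^2)$ for
all $\zeta,\tilde\zeta\in\R^{n_i}$. So if $z_j:=\tilde x(s_j)$ is the state
after the kick, then \eqref{eq:lip} and Gronwall's inequality give, for
$0\leq t<m+j$,
\begin{equation}\label{eq:sim}
  \|\tilde x(s_j+t)-\Phi^t(z_j)\|+\|Q\tilde x(s_j+t)-\Phi^t(z_j)\|
  \leq C_{m+j}\,\tau\,(1+\|z_j\|_4^2).
\end{equation}

For $e\in E_i$ let $W_{e,a}$ be the list of all messages that $(i,a)$ receives
along $e$. It lies in a finite set that does not depend on $N$. It contains the
rounded states sent by all nodes $\omega\cdot a$ for which $\omega$ begins with
$e$ and $|\omega|\leq K$. Let $\hat I(W)$ be the sum over $i$ of the total
correlations of $(W_{e,a})_{e\in E_i}$, where $a$ is uniformly distributed.

A \emph{decoder} $g$ is a family of maps $g_i$ from the possible values of
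$(W_{e,a})_{e\in E_i}$ to the grid in $\R^{n_i}$. Applying $g_i$ at each node
$(i,a)$ produces a state $g(W)$. The number of decoders does not depend on $N$.
Let $\varphi_\eta$ be the centered Gaussian density with covariance $\eta^2I$
on the state space, and define
\begin{equation}\label{eq:Z}
  \mathcal Z(\pi):=\sum_g\int\E_{\rm kicks}
  \Big[\ee^{N\hat I(W)}\,\varphi_{\eta_0}\big(z-g(W)\big)\Big]\,dz .
\end{equation}
This number depends on $\pi$ and on $(m,J,K,\tau)$, but not on $s_0$.

\begin{lemma}\label{lem:count}
For fixed $(m,J,K,\tau)$ and a random wiring, $\E\mathcal Z$ is bounded by a
polynomial in $N$.
\end{lemma}

\begin{proof}
Fix $z$, the kicks and an array $W$. If $W$ is what the nodes receive, then the
list $V_{j,b}$ sent by each node $(j,b)$ is determined by these data. So $W$
can occur only if $V_{\partial e,\pi_e(a)}=W_{e,a}$ for all $e$ and $a$. Let
$M_e$ be the number of distinct rearrangements of $(W_{e,a})_a$. The
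probability that $W$ occurs is then at most $\prod_eM_e^{-1}$, and this bound
involves neither $z$ nor the kicks. For fixed $W$ the Gaussian density in
\eqref{eq:Z} integrates to one. Hence
\[
  \E\mathcal Z\leq\sum_g\sum_W\ee^{N\hat I(W)}\prod_eM_e^{-1}.
\]
Let $h_e$ and $h_i$ be the Shannon entropies of the empirical laws of $W_{e,a}$
and of $(W_{e,a})_{e\in E_i}$, so that $\hat I=\sum_eh_e-\sum_ih_i$. By the
method of types, $M_e$ is at least $\ee^{Nh_e}$ divided by a polynomial, and at
most $\prod_i\ee^{Nh_i}$ arrays have given joint empirical laws. There are only
polynomially many such laws. The exponential factors cancel, which proves the
claim.
\end{proof}

\begin{lemma}\label{lem:typical}
There are sets $\G_N$ of wirings, with probability tending to one, such that
the following limits hold uniformly over $\pi\in\G_N$ as $N\to\infty$.
\begin{enumerate}
\item[(T1)] For each $k$, the fraction of $k$-regular nodes tends to one.
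\item[(T2)] $\|q(\Pi)|_{\mathbf 1^\perp}\|_\op\to\|q(U)\|_\op$, uniformly over
  polynomials $q$ with bounded degree and bounded coefficients.
\item[(T3)] For each $(m,J,K,\tau)$ we have
  $N^{-1}\log\max\{1,\mathcal Z(\pi)\}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reveal the nodes $\omega\cdot a$, $|\omega|\leq k$, one at a time. This takes
boundedly many steps, and each produces a first repetition with probability
$O(1/N)$. So (T1) holds in probability. So does (T3), by
Lemma~\ref{lem:count} and Markov's inequality, and so does (T2) for each
polynomial with rational coefficients, by \eqref{eq:BC}. These are countably
many statements, and a diagonal argument produces $\G_N$. For bounded degree
both norms in (T2) are Lipschitz functions of the coefficients, uniformly in
$N$. This gives the uniformity in $q$.
\end{proof}

From now on $\pi\in\G_N$, and the wiring is no longer treated as random.

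\subsection{Propagation of independent noise}

\begin{lemma}\label{lem:noise}
There is $C$ such that for each integer $\ell\geq1$ the following holds if
$N\geq N_0(\ell)$. For every state $x$, every $\eta\leq\ee^{-A\ell}$ and a
standard Gaussian array $\xi$,
\[
  \E\|\Phi^\ell(x+\eta\xi)-\Phi^\ell(x)\|^2\leq C\ee^{-2\kappa\ell}\eta^2 .
\]
\end{lemma}

\begin{proof}
Put $v(t):=D\Phi^t(x)\xi$ for $t\in[0,\ell]$. By \eqref{eq:taylor} and the
choice of $A$ it suffices to show $\E\|v(\ell)\|^2\leq C\ee^{-2\kappa\ell}$.

Let $v^0:=0$. Let $v^{k+1}_{i,a}$ solve the linearized equation of node $(i,a)$
with initial value $\xi_{i,a}$ and inputs
$H_{\partial e}v^k_{\partial e,\pi_e(a)}$. The linearized form of
\eqref{eq:voc} gives $\|v^{k+1}(t)-v(t)\|\leq C\int_0^t\|v^k-v\|\,dr$. So we
can choose $k$, depending only on $\ell$, such that
$\E\|v^k(\ell)-v(\ell)\|^2\leq\ee^{-2\kappa\ell}$.

The signal $v^l_{i,a}$ is a linear function of the $\xi_{\omega\cdot a}$ with
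$|\omega|<l$. At an $(l+1)$-regular node, the initial value and the inputs that
produce $v^{l+1}_{i,a}$ are therefore independent and centered. Their
contributions to the output are orthogonal, so \eqref{eq:wy} gives
\[
  \E|H_iv^{l+1}_{i,a}|_\kappa^2\leq\sum_{e\in E_i}\gamma_e^2\,
  \E|H_{\partial e}v^l_{\partial e,\pi_e(a)}|_\kappa^2+C\ee^{-2\kappa\ell}.
\]
The nodes on the right are $l$-regular. Since $\sum_l(\Gs)^l$ converges,
induction bounds the left side by $C\ee^{-2\kappa\ell}$, uniformly in $l$. By
\eqref{eq:wx} we get $\E|v^k_{i,a}(\ell)|^2\leq C\ee^{-2\kappa\ell}$ at all
$k$-regular nodes. The other nodes contribute $o(1)$ to $\E\|v(\ell)\|^2$, by
(T1), the Cauchy--Schwarz inequality and
$\|v(\ell)\|_4\leq\ee^{\Lambda\ell}\|\xi\|_4$.
\end{proof}

\subsection{Approximate synchronization}

The following proposition is the core of the argument.

\begin{proposition}\label{prop:global}
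For all $R,\epsilon_0>0$ there are $T_0$ and $N_0$ such that for $N\geq N_0$
every solution with $u=0$ and $\sup_{t\geq0}|x(t)|_{\max}\leq R$ satisfies
$\dev(x(t))\leq\epsilon_0$ for all $t\geq T_0$.
\end{proposition}

Suppose this is false. After shifting time we obtain, along a sequence
$N\to\infty$, wirings in $\G_N$ and solutions $x^N$ on $[-T_N,\infty)$ with
$T_N\to\infty$ such that
\begin{equation}\label{eq:contra}
  \sup_t|x^N(t)|_{\max}\leq R,\qquad\dev(x^N(0))>\epsilon_0 .
\end{equation}
Extend $x^N$ by a constant to earlier times. In this subsection constants may
depend on $R$.

The node trajectories are uniformly bounded and uniformly Lipschitz. Thus, for
uniformly distributed $a$, the family
$(x^N_{\omega\cdot a})_{\omega\in\mathcal T_i}$ is a random element of a fixed
compact metric space, with the product of the topologies of locally uniform
convergence. Along a subsequence it converges in law, for each $i$, to a family
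$(X_\omega)_{\omega\in\mathcal T_i}$, which we call the \emph{limit tree}.

We write $X_i$ for the trajectory at its root. For $e\in E_i$, the
\emph{branch} $Z_e$ consists of the $X_\omega$ for which $\omega$ begins with
$e$. Since $\pi_e$ is a permutation, $Z_e$ has the law of the limit tree of
$\partial e$. Almost surely $X_i$ solves \eqref{eq:sub} on $\R$ with $u_i=0$
and $w_e=H_{\partial e}X_{(e)}$. Define
\[
  \I:=\sum_i\big(\text{total correlation of }(Z_e)_{e\in E_i}\big).
\]
We will show that $\I=0$.

\begin{definition}
The limit trees are \emph{$\epsilon$-decodable} if there are $k\geq1$, $M>0$,
$t_0\in\Z$ and $\nu\in\{2^{-1},2^{-2},\dots\}$ with the following property. For
each integer $s\leq t_0$ there are a finite set
$F\subset\nu\Z\cap[t_0,\infty)$ and functions $G_i$ of the samples
$(X_\omega(t))_{1\leq|\omega|\leq k,\ t\in F}$, bounded by $R$ and
$M$-Lipschitz for the Euclidean norm, such that
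\[
  \sum_i\E|X_i(s)-G_i|^2\leq\epsilon^2 .
\]
\end{definition}

The root itself is not sampled, and $M$ does not depend on $s$.

\begin{lemma}\label{lem:info}
There is $C$ such that $\epsilon$-decodability implies, for every integer
$m\geq1$,
\[
  \I\leq C\big(\ee^{-2\kappa m}+\epsilon\,\ee^{Am}+\epsilon^2\ee^{2Am}\big).
\]
\end{lemma}

\begin{proof}
Fix a depth $k'$ and a finite set $F'$ of dyadic times. Call the values
$X_\omega(t)$ with $1\leq|\omega|\leq k'$ and $t\in F'$ the \emph{test
samples}. As $k'$ and $F'$ grow, they generate the $\sigma$-algebra of the
branches. So it suffices to prove the bound with each branch replaced by its
test samples.

Let $k,M,t_0,\nu$ be as in the definition. Choose an integer $s$ below $t_0$
and below $F'$, and take the corresponding $F$ and $G_i$. Consider the
simulation with $s_0=s$, $K=\max\{k,k'\}$, with $J$ so large that $s_J$ exceeds
all times in $F\cup F'$, and with $\tau$ so small that $F\cup F'\subset\tau\Z$.
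Let $g$ be the decoder that applies $G_i$ to the received samples and rounds
the result. We let first $N\to\infty$, then $\tau\to0$ and finally
$s\to-\infty$. Constants in terms $O(\tau)$ may depend on everything except $N$
and $\tau$.

\emph{Step 1: steering the simulation along $x^N$.}
In \eqref{eq:Z} use $z_0=z$ and the states $z_1,\dots,z_{J-1}$ after the kicks
as integration variables. Keeping only the decoder $g$, we get
\[
  \mathcal Z\geq\int\ee^{N\hat I(W)}\varphi_{\eta_0}(z_0-g(W))
  \prod_{j=1}^{J-1}\varphi_{\eta_j}\big(z_j-\tilde x(s_j^-)\big)\,
  dz_0\cdots dz_{J-1}.
\]
Substitute $z_j=x^N(s_j)+\eta_j\xi_j$, and let $\E^*$ denote expectation over
independent standard Gaussian arrays $\xi_j$. With
\[
  r_0:=g(W)-x^N(s),\qquad r_j:=\tilde x(s_j^-)-x^N(s_j)\quad(j\geq1),
\]
the last integral equals
\[
  \E^*\exp\Big(N\hat I(W)+\sum_{j=0}^{J-1}
  \Big(\frac{\xi_j^Tr_j}{\eta_j}-\frac{|r_j|^2}{2\eta_j^2}\Big)\Big).
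\]
For $j\geq1$ the vector $r_j$ is independent of $\xi_j$, so
$\E^*\xi_j^Tr_j=0$. Put $\theta_j^2:=\E^*\|r_j\|^2/\eta_j^2$. Jensen's
inequality, the Cauchy--Schwarz inequality for $j=0$, and (T3) give
\begin{equation}\label{eq:jensen}
  \E^*\hat I(W)\leq C\theta_0+\frac12\sum_{j=0}^{J-1}\theta_j^2+o(1).
\end{equation}

\emph{Step 2: the cost of steering.}
Lemma~\ref{lem:noise} with $\ell=m+j-1$ and \eqref{eq:sim} show that for
$j\geq1$ and large $N$
\[
  \theta_j^2\leq C\ee^{-2\kappa(m+j-1)}\frac{\eta_{j-1}^2}{\eta_j^2}+O(\tau^2).
\]
As $\eta_{j-1}/\eta_j=\ee^A$, it follows that
$\sum_{j\geq1}\theta_j^2\leq C\ee^{-2\kappa m}+O(\tau^2)$, with $C$ independent
of $J$.

\emph{Step 3: accuracy of the samples.}
By \eqref{eq:lip} and \eqref{eq:sim}, for $t\in[s_j,s_{j+1})$,
\[
  \E^*\|Q\tilde x(t)-x^N(t)\|^2\leq C\ee^{-2(m+j)}+O(\tau^2).
\]
This interval contains at most $(m+j)/\nu+\#F'$ points of $F\cup F'$. The first
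index $j$ for which it contains any such point tends to infinity as
$s\to-\infty$. Moreover $a\mapsto\omega\cdot a$ is injective for each $\omega$.
Hence
\begin{equation}\label{eq:samples}
  \E^*\frac1N\sum_{i,a}\ \sum_{1\leq|\omega|\leq K}\ \sum_{t\in F\cup F'}
  |Q\tilde x_{\omega\cdot a}(t)-x^N_{\omega\cdot a}(t)|^2
  \leq\alpha(s)^2+O(\tau^2),
\end{equation}
where $\alpha(s)\to0$ as $s\to-\infty$. The $G_i$ are bounded and
$M$-Lipschitz, so convergence in law to the limit trees gives
\[
  \limsup_{N\to\infty}\eta_0\theta_0\leq\epsilon+M\alpha(s)+O(\tau).
\]

\emph{Step 4: passing to the limit.}
Choose a diagonal sequence $s\to-\infty$, $\tau\to0$, $N\to\infty$ along which
all error terms vanish. By \eqref{eq:jensen} and Steps 2 and 3, the upper limit
of $\E^*\hat I(W)$ is at most the bound claimed in the lemma. The simulated
test samples of branch $e$ are a function of $W_{e,a}$. So the total
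correlations of their empirical laws, summed over $i$, are at most $\hat I(W)$.
By \eqref{eq:samples} these empirical laws converge weakly, in probability, to
the laws of the test samples of the limit trees. Lower semicontinuity and
Fatou's lemma finish the proof.
\end{proof}

By \eqref{eq:voc}, a bounded input $w$ on $(-\infty,s]$ produces exactly one
bounded solution of \eqref{eq:sub} with $u_i=0$. Denote its output by
$\mathcal Y_i(w)$ and its state at time $s$ by $\mathcal X_i(w)$. Equip signals
on $(-\infty,s]$ with the Hilbert norm $|\cdot|_\kappa$. By
Lemma~\ref{lem:weight}, $\mathcal Y_i$ is $\gamma_e$-Lipschitz and
$\mathcal X_i$ is $C$-Lipschitz in $w_e$.

\begin{lemma}\label{lem:decode}
If $\I<\infty$, then the limit trees are $\epsilon$-decodable for every
$\epsilon>0$.
\end{lemma}

\begin{proof}
Fix $k$ and $\nu$, to be chosen at the end. For $t\in\nu\Z$ let
$\hat X_\omega(t):=X_\omega(t)+\nu\zeta_{\omega,t}$, where the
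$\zeta_{\omega,t}$ are standard Gaussian vectors, independent of each other and
of the trees. Given $t_0\in\Z$, let $\mathcal F^i_l$ be generated by the
$\hat X_\omega(t)$ with $\omega\in\mathcal T_i$, $1\leq|\omega|\leq l$ and
$t\geq t_0$.

\emph{Step 1: given the future, the pasts are almost independent.}
Fix $i$ and $l<k$. Let $S_e$ consist of those generators of
$\mathcal F^i_{l+1}$ that belong to branch $e$, and let
$B_e:=(\hat X_{(e)}(t))_{t<t_0}$. As $t_0\to-\infty$, the total correlation of
$(S_e)_e$ increases to the total correlation of all noisy samples up to depth
$l+1$. The latter is at most $\I$, and it bounds the total correlation of the
pairs $(S_e,B_e)_e$. By the chain rule, the expected relative entropy of
\[
  \operatorname{law}\big((B_e)_e\mid(S_e)_e\big)
  \quad\text{with respect to}\quad
  \bigotimes_e\operatorname{law}(B_e\mid S_e)
\]
is the total correlation of the pairs minus that of $(S_e)_e$. So it tends to
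zero. By Pinsker's inequality, the expected total variation distance of these
two laws is at most some $\delta(t_0)$ that tends to zero as
$t_0\to-\infty$. We may take the same $\delta(t_0)$ for all $i$ and all $l<k$.

\emph{Step 2: contraction of conditional variances.}
Let $s\leq t_0$, regard $H_iX_i$ as a signal on $(-\infty,s]$, and put
$V^l_i:=\var(H_iX_i\mid\mathcal F^i_l)$. Construct a signal $\hat w_e$ from
$B_e$ by projecting each sample to the ball of radius $R$, applying
$H_{\partial e}$, and holding the value for time $\nu$. Then
$\E|\hat w_e-w_e|_\kappa^2\leq C\nu^2$.

All signals involved are bounded. So exchanging $w$ and $\hat w$ changes the
variances below by at most $C\nu$, and exchanging the two conditional laws of
Step 1 changes them by at most $C\delta(t_0)$. Apply \eqref{eq:ES} to
$\mathcal Y_i(\hat w)$ under the product law. This yields
\[
  V_i^{l+1}\leq\sum_{e\in E_i}\gamma_e^2\var(w_e\mid S_e)+C(\nu+\delta(t_0))
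  \leq(\Gs V^l)_i+C(\nu+\delta(t_0)).
\]
For the second inequality, note that branch $e$ is a copy of the tree of
$\partial e$, and that $S_e$ includes the generators of
$\mathcal F_l^{\partial e}$ in this copy. Since $V^0_i\leq C$, iteration gives
$V_i^{k-1}\leq C(\lambda^{2k}+\nu+\delta(t_0))$. One more step, with
$\mathcal X_i$ in place of $\mathcal Y_i$, gives
\[
  \sum_i\var\big(X_i(s)\mid\mathcal F^i_k\big)
  \leq C\big(\lambda^{2k}+\nu+\delta(t_0)\big),
\]
where $C$ does not depend on $k,\nu,t_0,s$. Choose $k$ and $\nu$, and then
$t_0$, so that the right side is less than $\epsilon^2$.

\emph{Step 3: Lipschitz decoding.}
By martingale convergence, the bound $\epsilon^2$ persists if we condition only
on the samples at times in a suitable finite set $F$. Write the resulting
conditional expectation of $X_i(s)$ as $\hat G_i(\mathbf x+\nu\zeta)$. Here
$\mathbf x$ is the vector of noiseless samples and $\hat G_i$ is a measurable
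function bounded by $R$. Put
$G_i(\mathbf x):=\E_\zeta\hat G_i(\mathbf x+\nu\zeta)$. By Jensen's inequality
this does not increase the mean square error. The derivative of $G_i$ in a unit
direction $h$ is $\nu^{-1}\E_\zeta[(\zeta^Th)\hat G_i(\mathbf x+\nu\zeta)]$.
Hence $G_i$ is Lipschitz with constant $M=R/\nu$, whatever $s$ and $F$ are.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
The choice $G_i=0$ shows that the limit trees are $R\sqrt n$-decodable. So
$\I<\infty$ by Lemma~\ref{lem:info}. By Lemma~\ref{lem:decode} we may now apply
Lemma~\ref{lem:info} with any $\epsilon>0$. Letting $\epsilon\to0$ and then
$m\to\infty$ gives $\I=0$.

Thus the inputs of each root are independent. Let $V_i$ be the variance of
$H_iX_i$ as a signal on $(-\infty,0]$. By \eqref{eq:ES} we have $V\leq\Gs V$,
and so $V=0$. The inputs are therefore deterministic, and so is
$X_i(0)=\mathcal X_i(w)$. But $\dev(x^N(0))^2\to\sum_i\var(X_i(0))$, which
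contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Contraction near the synchronous subspace}

A state with small deviation may still contain many nodes that are far from the
average, so linearization alone is not enough. We control these nodes by the
ordinary gain inequality.

\begin{proposition}\label{prop:local}
There are $T_1,\epsilon_1>0$ such that for large $N$
\[
  \dev(x)\leq\epsilon_1\quad\Longrightarrow\quad
  \dev(\Phi^{T_1}(x))\leq\tfrac12\dev(x).
\]
\end{proposition}

\begin{proof}
Let $\mathbf\Gamma$ be the gain matrix of the lift, that is,
$(\mathbf\Gamma b)_{i,a}=\sum_{e\in E_i}\gamma_eb_{\partial e,\pi_e(a)}$. Let
$\mathbf\Gamma_U$ be the operator obtained by replacing $\Pi_e$ with $U_e$. The
$(i,j)$ block of $\mathbf\Gamma^k$ is a homogeneous polynomial of degree $k$
whose squared coefficients sum to $((\Gs)^k)_{ij}\leq C\lambda^{2k}$. By
Haagerup's inequality and (T2) we can fix $k$ such that for large $N$
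\begin{equation}\label{eq:half}
  \|\mathbf\Gamma_U^k\|_\op\leq\tfrac12,\qquad
  \|\mathbf\Gamma^k(I-P)\|_\op\leq\tfrac12 .
\end{equation}

\emph{Step 1: arbitrary differences.}
Consider the solutions on $[0,T]$ that start at $x$ and at $x+v$. Put
$b_{i,a}:=|\Delta y_{i,a}|_\kappa$. By \eqref{eq:wy},
$b\leq\mathbf\Gamma b+b'$ with $b'_{i,a}=C\ee^{-\kappa T}|v_{i,a}|$. Iterating
$k$ times and using \eqref{eq:half} gives
$\|b\|\leq\frac12\|b\|+C\|Pb\|+C\|b'\|$. By \eqref{eq:lip},
$\|Pb\|\leq\|b\|_1\leq C_T\|v\|_1$. With \eqref{eq:wx} we obtain
\begin{equation}\label{eq:LY}
  \|\Phi^T(x+v)-\Phi^T(x)\|\leq C\ee^{-\kappa T}\|v\|+C_T\|v\|_1 .
\end{equation}

\emph{Step 2: linearization along synchronous solutions.}
Let $x^0$ be synchronous. The linearized lift along $\Phi^t(x^0)$ has the form
$\dot v=(A_0(t)\otimes I+\sum_eA_e(t)\otimes\Pi_e)v$, with uniformly bounded
matrices $A_0(t)$ and $A_e(t)$. By the Peano--Baker series, $D\Phi^T(x^0)$ is a
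square matrix of size $\sum_in_i$ whose entries are power series in the
$\Pi_e$. The coefficients of degree $l$ have absolute sum at most $C_T^{l+1}/l!$,
uniformly in $x^0$.

Replace $\Pi_e$ by $U_e$. The linearized forms of \eqref{eq:wy} and
\eqref{eq:wx} still hold at each node. The argument of Step 1, now with the
first inequality in \eqref{eq:half}, bounds the resulting operator by
$C\ee^{-\kappa T}$. Truncate the series and apply (T2) to each entry. For
$N\geq N_0(T)$ and all synchronous $x^0$ this gives
\begin{equation}\label{eq:lin}
  \|(I-P)D\Phi^T(x^0)\|_\op\leq C\ee^{-\kappa T},
\end{equation}
with $C$ independent of $T$.

\emph{Step 3: splitting the deviation.}
Write $x=Px+v$ with $\|v\|\leq\epsilon_1$. Split $v=v'+v''$, where $v'$ retains
the nodes with $|v_{i,a}|\leq\sqrt{\epsilon_1}$. Then
$\|v'\|_4^2\leq\sqrt{\epsilon_1}\|v\|$ and
$\|v''\|_1\leq\|v\|^2/\sqrt{\epsilon_1}\leq\sqrt{\epsilon_1}\|v\|$. Use
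\eqref{eq:taylor} and \eqref{eq:lin} to pass from $Px$ to $Px+v'$, and
\eqref{eq:LY} to pass from there to $x$. The result is
\[
  \dev(\Phi^T(x))\leq\big(C\ee^{-\kappa T}+C_T\sqrt{\epsilon_1}\big)\|v\|.
\]
Choose $T=T_1$ large and then $\epsilon_1$ small.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:sync}]
Let $\pi\in\G_N$ with $N$ large. By Proposition~\ref{prop:global} with
$\epsilon_0=\epsilon_1$ we have $\dev(x(T_0))\leq\epsilon_1$. From then on,
Proposition~\ref{prop:local} halves the deviation in each step of length $T_1$.
Together with $\dev(\Phi^t(x))\leq\ee^{\Lambda t}\dev(x)$ this proves the claim
with $c=(\log2)/T_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iss}]
Again let $\pi\in\G_N$ with $N$ large.

(a) By (A2), (A3) and variation of constants,
\begin{equation}\label{eq:node}
  |x_{i,a}(t)|\leq L\ee^{-t/L}|x_{i,a}(0)|+L^3
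  +L\int_0^t\ee^{-(t-r)/L}|u_{i,a}(r)|\,dr .
\end{equation}
Consequently
\begin{equation}\label{eq:rms}
  \|x(t)\|\leq L\ee^{-t/L}\|x(0)\|+L^3\sqrt n+L^2\|u\|_{L^\infty}.
\end{equation}
Put $R_0:=1+L^3\sqrt n+L^2$ and let $\|x\|\leq R_0$. By \eqref{eq:node},
$\Phi^t(x)$ is within distance $L\ee^{-t/L}R_0$ of a state $x'$ with
$|x'|_{\max}\leq L^3$. The unforced solution starting at $x'$ is bounded by
$R=L^4+L^3$ at each node. Apply Proposition~\ref{prop:global} to it with
$\epsilon_0=\epsilon_1/2$. By \eqref{eq:lip} there is a fixed $t$ for which
$\dev(\Phi^{t+T_0}(x))\leq\epsilon_1$. As in the previous proof, there is then
$T_2$ such that $\dev(\Phi^{T_2}(x))\leq\frac12\dev(x)$ whenever
$\|x\|\leq R_0$.

If $\|u\|_{L^\infty}\geq1$ or $L\ee^{-t/L}\|x(0)\|\geq1$, then
\eqref{eq:devISS} follows from \eqref{eq:rms}. So let $\|u\|_{L^\infty}<1$, and
let $t_1\geq0$ be the first time with $L\ee^{-t_1/L}\|x(0)\|\leq1$. For
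$t\geq t_1$ we have $\|x(t)\|\leq R_0$, and by Gronwall's inequality
\[
  \dev(x(t+T_2))\leq\tfrac12\dev(x(t))+C\|u\|_{L^\infty}.
\]
Also $\|x(t_1)\|\leq R_0L\ee^{-t_1/L}\|x(0)\|$, both for $t_1=0$ and for
$t_1>0$. Iteration proves \eqref{eq:devISS}.

(b) If the lift is ISS, restrict it to synchronous states and inputs to see
that the base network is ISS. Conversely, the average $Px$ solves the equations
of the base network with an additive input $\bar u$ that satisfies
\begin{equation}\label{eq:mean}
  |\bar u(t)|\leq\Lambda\dev(x(t))+\|u(t)\|.
\end{equation}
By (a), $|\bar u(t)|\leq C\ee^{-ct}\|x(0)\|+C\|u\|_{L^\infty}$. Apply the ISS
estimate of the base network on $[0,t/2]$ and then on $[t/2,t]$, as in the usual
argument for cascades \cite{Son89}. This gives an ISS estimate for $\|Px(t)\|$
that involves neither $N$ nor $\pi$. Adding \eqref{eq:devISS} gives the
estimate for $\|x(t)\|$. In the exponential case, iterate instead the
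inequality
$\|Px(t+T)\|\leq\frac12\|Px(t)\|+C\operatorname{ess\,sup}_{[t,t+T]}|\bar u|$,
which holds for a fixed large $T$.
\end{proof}

\section{Interpretation of the square-sum condition}\label{sec:interp}

\subsection{Connections to known results}

By Perron--Frobenius theory, \eqref{eq:sg} is equivalent to
\[
  \Gamma_2(s)\not\geq s\quad\text{for all }s\in\R^n_+\setminus\{0\},
  \qquad\text{where }\
  \Gamma_2(s)_i:=\Big(\sum_{e\in E_i}\gamma_e^2s_{\partial e}^2\Big)^{1/2}.
\]
This is the condition of \cite{DRW05} with the sum over the neighbors replaced
by a Euclidean norm. Since $\Gamma_2(s)\leq\Gamma s$, it is implied by
$\rho(\Gamma)<1$.

In a common situation both conditions involve the same gains. Suppose that
$H_i=I$ and that, for some $a_i>0$,
\[
  \Delta x_i^T\Delta f_i\leq-a_i|\Delta x_i|^2
  +\sum_{e\in E_i}b_e|\Delta x_i||\Delta w_e| .
\]
Then $\gamma_e=b_e/a_i$ is both a gain in the sense of (A2) and an ISS gain in
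the sense of \cite{DRW05}.

The two conditions can also be combined. The nonlinear condition of
\cite{DRW05}, imposed on estimates with an additive constant, can replace (A3).
In this case we make no claim that the ISS estimate is uniform in $N$.

\begin{corollary}\label{cor:large}
Let the base graph have no loops, and assume \textup{(A1)}, \textup{(A2)} and
$\rho(\Gs)<1$. Suppose that for all bounded signals $x_e$ the solutions of
\eqref{eq:sub} with $w_e=H_{\partial e}x_e$ satisfy
\[
  |x_i(t)|\leq\beta(|x_i(0)|,t)+\sum_{e\in E_i}\chi_e\big(\sup_{[0,t]}|x_e|\big)
  +\chi(\operatorname{ess\,sup}|u_i|)+L,
\]
where $\beta\in\mathcal{KL}$ and $\chi_e,\chi\in\mathcal K$. Put
$\Gamma_\chi(s)_i:=\sum_{e\in E_i}\chi_e(s_{\partial e})$. Suppose that
$(\Gamma_\chi\circ D)(s)\not\geq s$ for all $s\in\R_+^n\setminus\{0\}$, where
$D=\operatorname{diag}(\mathrm{Id}+\alpha_i)$ for some
$\alpha_i\in\mathcal K_\infty$. If the base network is ISS, then the random
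lift is ISS with probability tending to one.
\end{corollary}

\begin{proof}
The quantities $\max_a|x_{i,a}(t)|$ satisfy the assumed estimates with the
operator $\Gamma_\chi$. By \cite[Lemma~6]{DRW05} there is
$\phi\in\mathcal K_\infty$ such that $s\leq\Gamma_\chi(s)+v$ with
$s,v\in\R^n_+$ implies $|s|_{\max}\leq\phi(|v|_{\max})$. Apply this first to
suprema and then to upper limits, as in the proof of
\cite[Theorem~4]{DRW05}. For every lift we obtain
\begin{equation}\label{eq:ult}
  \limsup_{t\to\infty}|x(t)|_{\max}
  \leq\phi\big(L+\chi(\operatorname{ess\,sup}|u|_{\max})\big).
\end{equation}
Let $\pi\in\G_N$ with $N$ large. Theorem~\ref{thm:sync} with $R=\phi(L)+1$
shows that $\dev(x(t))\to0$ for every unforced solution. By \eqref{eq:mean} and
ISS of the base network, $x(t)\to0$. Lyapunov stability follows in the same way
from Proposition~\ref{prop:local}. So the unforced lift is globally
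asymptotically stable and has a smooth Lyapunov function.

By \eqref{eq:ult}, inputs of size at most one eventually confine all solutions
to a fixed compact set. On this set the Lyapunov function shows that the
asymptotic bound tends to zero with the size of the input. Together with
\eqref{eq:ult} this gives the asymptotic gain property, and ISS follows from
\cite[Theorem~1]{SoW96}.
\end{proof}

\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
Take any base graph, any gains with $\rho(\Gs)>1$ and any signs
$\sigma_e=\pm1$. The scalar subsystems
\begin{equation}\label{eq:tanh}
  \dot x_i=-x_i+\sum_{e\in E_i}\sigma_e\gamma_e\tanh w_e+u_i,\qquad y_i=x_i,
\end{equation}
satisfy \textup{(A1)--(A3)} with these gains. For every $C$ the following holds
with probability tending to one. The unforced random lift has solutions,
starting arbitrarily close to zero, with $\dev(x(t))>C\|x(0)\|$ at some time
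$t$.
\end{proposition}

\begin{proof}
The assumptions are immediate. The lift linearized at zero is
$\dot v=(B-I)v$, where $B$ is its gain matrix with the signs inserted. At a
$k$-regular node, different paths of length at most $k$ lead to different
nodes. The projection $P$ has rank $n$. So by (T1), which does not depend on
the gains, the squared Frobenius norm of $(I-P)\ee^{t(B-I)}$ divided by $N$
converges in probability to
\[
  \ee^{-2t}\sum_{k\geq0}\frac{t^{2k}}{k!^2}\,\mathbf 1^T(\Gs)^k\mathbf 1
  \ \geq\ \ee^{-2t}\max_k\frac{t^{2k}\rho(\Gs)^k}{k!^2}.
\]
By Stirling's formula the right side is unbounded in $t$. Fix $t$ such that it
exceeds $nC^2$. Then $\|(I-P)\ee^{t(B-I)}\|_\op>C$ with probability tending to
one. The claim follows because $\ee^{t(B-I)}=D\Phi^t(0)$.
\end{proof}

These solutions are bounded at each node by a constant independent of $N$.
Thus Theorem~\ref{thm:sync} and Theorem~\ref{thm:iss}(a) fail above the
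threshold on every graph. The proposition concerns estimates that are uniform
in $N$. It does not assert that an individual lift is unstable.

\section{Application to balanced networks}\label{sec:appl}

Call the base network \emph{balanced} if
$f_i(x_i,(y_{\partial e})_{e\in E_i})=f_i(x_i,0)$ for all $x_i$ and
$y_1,\dots,y_n$. This is the case if excitatory and inhibitory inputs cancel
whenever they carry equal signals. The base network then decouples, and it is
exponentially ISS by (A2). So only the gains remain to be checked.

\begin{corollary}\label{cor:bal}
Let the base network be balanced and satisfy \textup{(A1)--(A3)} and
$\rho(\Gs)<1$. Then with probability tending to one the random lift is
exponentially ISS in the Euclidean norm, with constants independent of $N$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:iss}(b) and multiply the estimate by $\sqrt N$.
\end{proof}

\begin{example}
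For even $d$ and $g>0$ consider
\[
  \dot x_a=-x_a+\frac g{\sqrt d}\sum_{e=1}^d(-1)^e\tanh x_{\pi_e(a)}+u_a,
  \qquad a=1,\dots,N .
\]
Here $\Gamma=g\sqrt d$ and $\Gs=g^2$. The usual small-gain condition reads
$g<1/\sqrt d$, and no larger threshold works for all wirings. Indeed, split the
nodes into two halves that are preserved by $\pi_e$ for even $e$ and exchanged
for odd $e$. The vector with values $\pm1$ on the two halves is then an
eigenvector of the linearization at zero, with eigenvalue $g\sqrt d-1$.

For random wirings, Corollary~\ref{cor:bal} gives exponential ISS with
constants independent of $N$ whenever $g<1$, and
Proposition~\ref{prop:sharp} excludes it for $g>1$. The admissible coupling
strength is larger by the factor $\sqrt d$, already for $d=2$.
\end{example}

\section{Conclusions}\label{sec:concl}

For smooth, incrementally stable subsystems, the spectral radius of the matrix
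of squared gains governs the synchronization of bounded solutions in almost all
large lifts. Under a condition on large signals, it also lets ISS pass from the
base network to these lifts.

Several questions are left open. The proof uses compactness, so it gives
neither the constants nor the required number of copies. Second derivatives
enter through \eqref{eq:taylor}, and we do not know whether Lipschitz
continuity suffices. Finally, it would be useful to have explicit wirings for
which Theorem~\ref{thm:iss} holds.

\begin{thebibliography}{99}
\bibitem{ABKSST} P.~Abdalla, A.~S. Bandeira, M.~Kassabov, V.~Souza,
S.~H. Strogatz, A.~Townsend. Expander graphs are globally synchronizing.
arXiv:2210.12788.
\bibitem{AB05} D.~Aldous, A.~Bandyopadhyay. A survey of max-type recursive
distributional equations. \emph{Ann. Appl. Probab.} 15, 2005.
\bibitem{AEK19} J.~Alt, L.~Erd\H os, T.~Kr\"uger. Spectral radius of random
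matrices with independent entries. arXiv:1907.13631.
\bibitem{BS19} \'A.~Backhausz, B.~Szegedy. On the almost eigenvectors of random
regular graphs. \emph{Ann. Probab.} 47, 2019.
\bibitem{BC19} C.~Bordenave, B.~Collins. Eigenvalues of random lifts and
polynomials of random permutation matrices. \emph{Ann. of Math.} 190, 2019.
\bibitem{BLM13} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\bibitem{Bow10} L.~Bowen. The ergodic theory of free group actions: entropy and
the $f$-invariant. \emph{Groups Geom. Dyn.} 4, 2010.
\bibitem{Cos21} S.~Coste. The spectral gap of sparse random digraphs.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 57, 2021.
\bibitem{CT06} T.~M. Cover, J.~A. Thomas. \emph{Elements of Information
Theory}, 2nd ed. Wiley, 2006.
\bibitem{DRW05} S.~Dashkovskiy, B.~S. R\"uffer, F.~R. Wirth. An ISS small-gain
theorem for general networks. arXiv:math/0506434, 2005.
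\bibitem{DRW10} S.~Dashkovskiy, B.~S. R\"uffer, F.~R. Wirth. Small gain
theorems for large scale systems and construction of ISS Lyapunov functions.
\emph{SIAM J. Control Optim.} 48, 2010.
\bibitem{DGZ87} B.~Derrida, E.~Gardner, A.~Zippelius. An exactly solvable
asymmetric neural network model. \emph{Europhys. Lett.} 4, 1987.
\bibitem{DE97} P.~Dupuis, R.~S. Ellis. \emph{A Weak Convergence Approach to the
Theory of Large Deviations}. Wiley, 1997.
\bibitem{Fri08} J.~Friedman. A proof of Alon's second eigenvalue conjecture and
related problems. \emph{Mem. Amer. Math. Soc.} 195, 2008.
\bibitem{Haa79} U.~Haagerup. An example of a non nuclear $C^*$-algebra, which
has the metric approximation property. \emph{Invent. Math.} 50, 1979.
\bibitem{JTP94} Z.-P. Jiang, A.~R. Teel, L.~Praly. Small-gain theorem for ISS
systems and applications. \emph{Math. Control Signals Systems} 7, 1994.
\bibitem{Kaw25} C.~Kawan. The small-gain condition for infinite networks
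modeled on $\ell^\infty$-spaces. arXiv:2503.03925.
\bibitem{LRW23} D.~Lacker, K.~Ramanan, R.~Wu. Local weak convergence for sparse
networks of interacting processes. \emph{Ann. Appl. Probab.} 33, 2023.
\bibitem{LS02} J.~Lu, R.~E. Skelton. Mean-square small gain theorem for
stochastic control: discrete-time case. \emph{IEEE Trans. Automat. Control} 47,
2002.
\bibitem{May72} R.~M. May. Will a large complex system be stable? \emph{Nature}
238, 1972.
\bibitem{MKG21} A.~Mironchenko, C.~Kawan, J.~Gl\"uck. Nonlinear small-gain
theorems for input-to-state stability of infinite interconnections.
\emph{Math. Control Signals Systems} 33, 2021.
\bibitem{NM20} I.~Neri, F.~L. Metz. Linear stability analysis of large
dynamical systems on random directed graphs. \emph{Phys. Rev. Research} 2,
2020.
\bibitem{SCS88} H.~Sompolinsky, A.~Crisanti, H.-J. Sommers. Chaos in random
neural networks. \emph{Phys. Rev. Lett.} 61, 1988.
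\bibitem{Son89} E.~D. Sontag. Smooth stabilization implies coprime
factorization. \emph{IEEE Trans. Automat. Control} 34, 1989.
\bibitem{SoW96} E.~D. Sontag, Y.~Wang. New characterizations of input-to-state
stability. \emph{IEEE Trans. Automat. Control} 41, 1996.
\bibitem{Survey} Three decades of the nonlinear ISS small-gain theorem: theory,
methodologies and applications. arXiv:2612.33852, 2026.
\bibitem{WT13} G.~Wainrib, J.~Touboul. Topological and dynamical complexity of
random neural networks. \emph{Phys. Rev. Lett.} 110, 2013.
\end{thebibliography}

\end{document}
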